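# How Far Learning Rates Can Offset Eigenvalue Spread in the Generalized Hebbian Algorithm

Claude

*Autonomous unpublished manuscript*

*Abstract*— **Chen and Chang gave each neuron of the generalized Hebbian algorithm (GHA) its own adaptive learning rate, aiming at convergence that is independent of the eigenvalue spread $\kappa$. In this paper, we determine how far any choice of rates can go. The inputs are Gaussian with fixed dimension $n$, there are $4\le m<n$ neurons, and the weights start at random with fixed length and are never renormalized. The goal is a reconstruction error within a constant factor of the optimum after each neuron. The answer depends on the largest permitted value $c$ of the gain, i.e., the learning rate times the squared output. For $c\le 1/2$, the best rule needs $\sqrt\kappa$ patterns, up to one logarithmic factor. For $1/2<c<1$ it needs $\Theta(\log\kappa)$, and for $c\ge1$ it needs $O(1)$. If the network may have $O(\log\kappa)$ inputs and neurons, every $c<1$ requires $\Omega(\sqrt{\kappa/\log\kappa})$ patterns in the worst case. Finally, Chen and Chang's own algorithm, resets included, needs $\Omega(\sqrt\kappa)$ patterns to sustain this accuracy whenever its schedule decreases no faster than $1/t$.**

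## I. Introduction

Principal component analysis (PCA) is often applied to data in which a few directions are far stronger than the rest. This causes no statistical difficulty. For Gaussian data, the sample eigenvectors give nearly optimal reconstruction after a number of patterns that does not depend on the eigenvalues.

Neural networks for PCA are more sensitive. Sanger's GHA [1] chains together copies of Oja's neuron [2], each learning from what its predecessors fail to reconstruct. A rate that is safe for a strong component is very slow for a weak one. The adaptive learning algorithm (ALA) of Chen and Chang [3] therefore divides the rate of each neuron by an estimate of its eigenvalue. They argue that all neurons then learn at nearly the same speed, whatever the spread. Their argument treats the earlier neurons as exact.

In this paper, we study how quickly the earlier neurons can become exact enough. The rates may be arbitrary functions of the present and past data. The obstacle turns out to be the length of the first weight vector. To forget its initial value, the neuron has to take steps, and their sideways parts lengthen the vector. With gains at most $1/2$, no rule can remove both the initial value and the length error faster than $1/t$. A corresponding fraction of the strong components leaks into the later neurons. Larger gains can escape this obstacle, and we locate the two thresholds at which the dependence on the spread changes.

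Section II gives the model and reviews related work. Section III states the main result and proves the lower bounds. Section IV constructs matching rules, and Section V concludes.

## II. Background and Previous Work

Let $x(0),x(1),\dots$ be independent $N(0,C)$ patterns in $\mathbb R^n$. The eigenvalues of $C$ are $\lambda_1\ge\dots\ge\lambda_n$, with orthonormal eigenvectors $v_j$. The GHA with individual rates is

$$w_i'=w_i+\eta_iV_i(x_i-V_iw_i),\qquad i=1,\dots,m, \tag{1}$$

where a prime denotes the value at the next time and

$$V_i=w_i^\top x,\qquad x_i=P_ix,\qquad P_i=I-\sum_{j<i}w_jw_j^\top .$$

We call $\theta_i=\eta_iV_i^2$ the *gain*. A step with $V_i=0$ changes nothing and will be ignored. Otherwise, (1) reads

$$w_i'=(1-\theta_i)w_i+\theta_i\,x_i/V_i. \tag{2}$$

Since (2) is unaffected by scaling $x$, we take $\lambda_1=1$.

A *rule* selects the rates at time $t$ as measurable functions of the initial weights and $x(0),\dots,x(t)$. It has *cap* $c$ if all gains lie in $[0,c]$. Our lower bounds also allow the rule to know $C$.

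The mean square reconstruction error of the first $i$ neurons is $E_i=\operatorname{tr}(P_{i+1}CP_{i+1})$. The network is *$\epsilon$-accurate* if

$$E_i\le(1+\epsilon)\sum_{j>i}\lambda_j,\qquad i=1,\dots,m. \tag{3}$$

The analysis in [3] assumes that the covariance of $x_{i+1}$ has largest eigenvalue $\lambda_{i+1}$. Since $E_i$ is the trace of that covariance, (3) with a large constant $\epsilon$ is a weak form of this assumption.

Batch PCA attains (3) regardless of the spread. After $O(n/\epsilon_1^2)$ patterns, the sample covariance $\hat C$ satisfies

$$(1-\epsilon_1)C\preceq\hat C\preceq(1+\epsilon_1)C \tag{4}$$

with probability $0.9$ [4]. Its eigenvectors then satisfy (3) with $1+\epsilon=(1+\epsilon_1)/(1-\epsilon_1)$.

The numbers $1/2$ and $1$ already occur in Propositions 1 and 2 of [3], through the local multiplier $1-2\eta\lambda_1$ of the averaged recursion. Convergence of averaged recursions was later proved for constant and adaptive rates [5], [6]. Averaging, however, removes the effect studied here. For the stochastic recursion, Delmas and Alberge [7] studied asymptotic errors and the loss of orthonormality at small step size. Chou and Wang [8] obtained nearly optimal rates for the direction of a single neuron. Liao *et al.* [9] gave upper bounds on error propagation in deflation with normalized vectors.

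The statistical lower bounds for principal subspaces [10] vanish as the weak eigenvalues tend to zero. Indeed, methods that orthonormalize explicitly converge geometrically on data of exactly low rank, as shown locally by Tang [11] and from a random start by Xu and Li [12]. We know of no earlier lower bound for the GHA that grows with the spread and covers data-dependent rates.

## III. Lower Bounds for Adaptive Learning Rates

The main result is the following.

**Proposition 1:** Fix $4\le m<n$ and $\epsilon,r,c>0$. Let the initial weights be independent and uniform on the sphere of radius $r$. Let $T_c(\kappa)$ be the least $T$ for which some rule with cap $c$ makes (1) $\epsilon$-accurate at time $T$, with probability at least $1/2$, for every $C$ with $\lambda_1/\lambda_n\le\kappa$. As $\kappa\to\infty$,

$$\begin{array}{ll}
\Omega(\sqrt\kappa)\le T_c(\kappa)\le O(\sqrt\kappa\log\kappa), & 0<c\le 1/2,\\
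T_c(\kappa)=\Theta(\log\kappa), & 1/2<c<1,\\
T_c(\kappa)=O(1), & c\ge1.
\end{array}$$

The implied constants depend on $n,\epsilon,r,c$.

We prove the lower bounds in this section. Throughout it, assume that $\lambda_k\ge1/2$ for some $4\le k\le m$. Let $\Pi$ be the projector onto $v_1,\dots,v_k$, and put

$$\sigma^2=\sum_{j>k}\lambda_j,\qquad \ell(t)=\|P_{k+1}(t)\,\Pi\|.$$

The operator norm $\ell$ measures the leakage of the strong components, and $E_k\ge\ell^2/2$. We write $w,V,\theta$ for the quantities of the first neuron and $\phi$ for the angle between $w$ and $x$. The letter $K$ denotes absolute constants that may change from line to line. Three facts will be used.

First, whatever the other weights are, $\ell\le1/2$ implies

$$\bigl|\|w\|^2-1\bigr|\le2\ell,\qquad \|(I-\Pi)w\|\le2\ell. \tag{5}$$

To see this, write $(w_1,\dots,w_k)$ in the eigenbasis, with upper $k\times k$ block $W_1$ and lower block $W_2$. Then $\|I-W_1W_1^\top\|\le\ell$ and $\|W_2W_1^\top\|\le\ell$. As $W_1$ is square, it follows that $\|I-W_1^\top W_1\|\le\ell$ and $\|W_2\|\le\sqrt2\,\ell$. The first column gives (5).

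Second, the range of $\Pi$ contains a $(k-1)$-dimensional subspace orthogonal to $w$. Hence

$$\tan^2\phi\ge X/(2Z^2), \tag{6}$$

where, given the past, $X$ is $\chi^2_{k-1}$ and $Z$ is standard normal. They need not be independent. Since $k\ge4$, the mean of $X^{-5/4}$ is bounded. Hölder's inequality thus gives $\mathbb E\{\sin^{-2}\phi\}\le K$.

Third, (2) gives

$$\|w'\|^2=(1-\theta)^2\|w\|^2+2\theta(1-\theta)+\theta^2\|x\|^2/V^2. \tag{7}$$

Here $\|x\|^2/V^2=(1+\tan^2\phi)/\|w\|^2$. Thus $D=\|w\|^2-1$ satisfies

$$D'=(1-2\theta)D+\theta^2\rho(D),\qquad \rho(s)=\frac{s^2+\tan^2\phi}{1+s}. \tag{8}$$

Considering $s\le1$ and $s\ge1$ separately, we get, for all $s>-1$,

$$\rho(s)\ge\tfrac12\min(1,\tan^2\phi)\ge\tfrac12\sin^2\phi. \tag{9}$$

**Proposition 2:** Let $0<\delta\le\min(1,\|(I-\Pi)w(0)\|)$ and $T\ge1$. Let the gains of the first neuron lie in $[0,c]$, where $c<1$. The other neurons are arbitrary. There are an absolute constant $a>0$ and a constant $a_c>0$, depending only on $c$, such that each of the following holds with probability at least $0.9$.

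- a) If $c\le1/2$ and $\sigma T\le a\delta$, then $\ell(t)\ge a\delta/T$ for all $t\le T$.
- b) If $T\le a\exp(a_ck)$ and $\sigma T\le a\delta$, the same conclusion holds without the restriction $c\le1/2$.
- c) $\ell(T)\ge\frac12\delta(1-c)^T-\sigma\sqrt T/a$.

*Proof:* We first relate the leakage to the surviving fraction of the initial weight, $p(t)=\prod_{s<t}(1-\theta(s))$. Write

$$(I-\Pi)w(t)=p(t)(I-\Pi)w(0)+z(t).$$

Then $z(0)=0$ and $z'=(1-\theta)z+\theta(I-\Pi)x/V$. We claim that

$$\|z(t)\|^2\le\|w(t)\|^2S(t),\qquad S(t)=\sum_{s<t}\frac{\|(I-\Pi)x(s)\|^2}{\|x(s)\|^2}.$$

Indeed, induction, the Cauchy–Schwarz inequality and (7) give

$$\|z'\|^2\le\bigl[(1-\theta)^2\|w\|^2+\theta^2\|x\|^2/V^2\bigr]S'\le\|w'\|^2S'.$$

The vectors $\Pi x$ and $(I-\Pi)x$ are independent, and $\mathbb E\|\Pi x\|^{-2}\le1$. So $S(T)\le20\sigma^2T$ with probability at least $0.95$. On this event, (5) shows that, whenever $t\le T$ and $\ell(t)\le1/2$,

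$$\delta\,p(t)\le2\ell(t)+K\sigma\sqrt T. \tag{10}$$

Since $p(T)\ge(1-c)^T$, part c) follows.

Next, combine the length error and the surviving fraction into

$$F=\|w\|^2-1+2p^2,\qquad F(0)\ge1.$$

From (7) and $\|w\|^2\le1+F$,

$$F'=(1-\theta)^2F+\theta^2\left(\frac{\|x\|^2}{V^2}-1\right)\ge(1-2\theta)F+\theta^2\rho(F). \tag{11}$$

We show in both remaining cases that, with probability at least $0.95$,

$$F(t)\ge1/(KT)\quad\text{for all }t\le T. \tag{12}$$

In case a), suppose $F>0$. Since $0\le\theta\le1/2$, the Cauchy–Schwarz inequality gives

$$F'\left(\frac1F+\frac4{\rho(F)}\right)\ge\left(\sqrt{1-2\theta}+2\theta\right)^2\ge1.$$

Hence $F'>0$ and, by (9), $1/F'\le1/F+8\sin^{-2}\phi$. Summation and Markov's inequality give (12).

In case b), put $F_*=2/(1-c)^2$ and $L=2F_*+1$. By (6), $\tan^2\phi<L$ requires $X<(k-1)/2$ or $Z^2>(k-1)/(4L)$. This has probability at most

$$e^{-(k-1)/16}+2e^{-(k-1)/(8L)}\le3e^{-a_ck}.$$

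For small $a$, therefore, $\tan^2\phi\ge L$ at all $T$ steps with probability at least $0.95$. Now use the equality in (11). If $F>F_*$, then $F'\ge(1-c)^2F-1\ge1$. If $0<F\le F_*$, then $\|x\|^2/V^2\ge2$, and so

$$F'\ge(1-\theta)^2F+\theta^2\ge F/(1+F).$$

Thus $F(t)\ge1/(t+1)$, which gives (12).

Finally, (5), (10) and (12) show that, whenever $\ell(t)\le1/2$,

$$\frac1{KT}\le2\ell(t)+\frac{16\,\ell(t)^2}{\delta^2}+\frac{K\sigma^2T}{\delta^2}.$$

For small $a$, the last term is at most half of the left side. After a further decrease of $a$, this gives $\ell(t)\ge a\delta/T$. □

To obtain the lower bounds of Proposition 1, let $C_\kappa$ be diagonal with eigenvalues $1,0.9,0.8,0.7$ and $n-4$ further distinct eigenvalues in $[1/\kappa,2/\kappa]$. Take $k=4$. With probability $0.9$, the initial weight admits a $\delta$ depending only on $n$ and $r$. Accuracy requires

$$\ell(T)\le\sqrt{2(1+\epsilon)}\,\sigma=O(\kappa^{-1/2}).$$

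Part a) then forces $T=\Omega(\sqrt\kappa)$, and part c) forces $T=\Omega(\log\kappa)$.

*Remarks:*

i) If $C$ has rank exactly $k$, part a) applies for every $T$ and gives $E_k(T)\ge a^2\delta^2/(2T^2)$. No rule with cap $1/2$ can reproduce, in reconstruction error, the geometric convergence of [11], [12].

ii) Fix any $c<1$. Take $m=k=\lceil a_c^{-1}\log\kappa\rceil$ and $n=2k$, with $k$ eigenvalues in $[1/2,1]$ and $k$ in $[1/\kappa,2/\kappa]$. For the random start above, $\delta$ is again a constant. Part b) shows that $\Omega(\sqrt{\kappa/\log\kappa})$ patterns are needed, while batch PCA needs $O(\log\kappa)$.

iii) If a rule violates the cap before time $T$ with probability $q$, truncating its gains shows that the conclusions hold with probability at least $0.9-q$.

iv) Minimizing a one-step quadratic recursion over the step size is a familiar source of $1/t$ lower bounds for stochastic gradient descent [13]. Here that idea is applied along each sample path to $F$.

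The next result shows that a polynomial delay also appears in the weight vectors themselves.

**Proposition 3:** Assume the conditions of Proposition 2a), with $k=4$, $m\ge5$ and $T\ge2$. Let the gains of neurons $2,\dots,5$ lie in $[0,2]$. Let $U$ be the span of $v_1,\dots,v_4,w_1(0),\dots,w_5(0)$, and let $B\ge1$. With probability at least $0.8$, either one of the first five weights has length above $B$ at some time $t\le T$, or

$$\operatorname{dist}(w_5(t),U)\le KB^9\delta^{-1}\sigma T^6\log^8T\quad\text{for all }t\le T.$$

*Proof:* Let $Q$ project onto $U^\perp$, and put $q_i=\max_{t<T}\|Qx_i(t)\|$. Suppose the lengths stay at most $B$. Then (2) gives $|\theta_i/V_i|\,\|x_i\|\le2B$. Since $Qw_i(0)=0$ and $|1-\theta_i|\le1$,

$$\max_{t\le T}\|Qw_i(t)\|\le2Bq_i\sum_{t<T}\frac1{\|x_i(t)\|}. \tag{13}$$

For $i\le4$, some unit vector in the range of $\Pi$ is orthogonal to $w_1,\dots,w_{i-1}$. Projecting onto it gives $\|x_i\|\ge|Z_i|/\sqrt2$, with $Z_i$ standard normal. Likewise, projecting onto a unit vector $u$ with $\|\Pi P_5u\|=\ell$ gives $\|x_5\|\ge\ell|Z_5|/\sqrt2$.

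With probability at least $0.9$, for all $t<T$ and $i\le5$,

$$\|x(t)\|\le K\sqrt{\log T},\qquad q_1\le K\sigma\sqrt{\log T},\qquad\sum_{s<T}\frac1{|Z_i(s)|}\le KT\log T.$$

The first two estimates are Gaussian tail bounds. For the third, exclude the event that some $|Z_i(s)|<1/(500T)$, and apply Markov's inequality to the truncated sum.

Since $x_{i+1}=x_i-V_iw_i$, (13) now gives $q_{i+1}\le KB^2T(\log T)^{3/2}q_i$ for $i\le4$. Apply (13) once more with $i=5$, using $\ell\ge a\delta/T$ from Proposition 2. □

For $C_\kappa$, fixed $B$ and $T=\lfloor\kappa^{1/13}\rfloor$, this bound tends to zero. If $n\ge10$, a random start almost surely leaves $v_5$ at a positive distance from $U$, independent of $\kappa$. Under these conditions, the fifth neuron needs polynomially many patterns to approach $\pm v_5$.

The ALA need not obey a cap, and it sometimes resets a weight, so we treat it separately. Its first neuron uses $\eta=\beta(t)/\hat\lambda(t)$, where

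$$\hat\lambda(t)=(1-\gamma(t))\hat\lambda(t-1)+\gamma(t)V^2/\|w\|^2.$$

Whenever $\|w\|^2$ exceeds $1/\beta+1/2$, the weight is rescaled to length $1/\sqrt2$.

**Proposition 4:** In the ALA, let $w(0)\ne0$ and let the initial $\hat\lambda$ lie in $(0,1]$. Let $\gamma(t)\in[0,1)$ and $\beta(t)>0$ be deterministic, with $\beta$ nonincreasing. Suppose that, with probability at least $1/2$, $\ell(t)\le\ell_0<1/4$ for all $T\le t\le2T$. Then

$$\ell_0\ge\beta(2T)\min\{1,T\beta(2T)\}/K.$$

*Proof:* All sums run over $T\le t<2T$. Write $V=(w^\top Cw)^{1/2}Z$ with $Z$ standard normal, and note that $\mathbb E\hat\lambda(t)\le1$. Each of the bounds

$$\sum\sin^{-2}\phi\le KT,\qquad\sum\hat\lambda\le KT,\qquad\sum|Z|\ge T/K$$

has probability at least $0.9$ by Markov's inequality, applied in the last case to the number of small $|Z|$. Take an outcome satisfying all three and the assumed bound on $\ell$.

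By (5), $|D|\le2\ell_0<1/2$ throughout the interval, so no reset occurs. Put $G=\sum\theta$. Summing (8) and using (9), we obtain

$$\sum\theta^2\sin^2\phi\le8\ell_0(1+G).$$

The Cauchy–Schwarz inequality gives $G^2\le K\ell_0T(1+G)$.

On the other hand, (5) implies $w^\top Cw\ge1/8$. Hence

$$G\ge\beta(2T)\frac{(\sum|V|)^2}{\sum\hat\lambda}\ge\frac{T\beta(2T)}K.$$

The result follows because $G^2/(1+G)\ge\frac12G\min(1,G)$. □

Thus, if $\beta(t)\ge\beta_0/t$ for a fixed $\beta_0>0$, the ALA can be $\epsilon$-accurate for $C_\kappa$ throughout $[T,2T]$, with probability at least $1/2$, only if $T=\Omega(\sqrt\kappa)$. If $\beta$ has a fixed positive final value, as in the experiments of [3], no such $T\ge1$ exists once $\kappa$ is large.

## IV. Rules That Attain the Bounds

We now prove the upper bounds of Proposition 1. The rules estimate the covariance on the side and skip most patterns. Their purpose is to show that the lower bounds cannot be raised by more than a logarithm, and they are not meant for practical use. Constants may now depend on $n,\epsilon,r,c$.

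*Step 1:* With all rates zero, form a sample covariance from $O(1)$ patterns. Multiply its $j$th eigenvalue by $(1-\mu)^{j-1}$, where $\mu>0$ is a small constant. With probability $0.9$, the result $\hat C$ satisfies (4) with $\epsilon_1=\min(\epsilon,1)/10$. It then suffices to be $\epsilon_1$-accurate for $\hat C$.

From now on, write $C$ for $\hat C$, rescale, and replace $\kappa$ by $2\kappa$. We have $\lambda_1=1$, $\lambda_n\ge1/\kappa$ and $\lambda_{j+1}\le(1-\mu)\lambda_j$. The vector $g=C^{-1/2}x$ is Gaussian, with covariance between $I/2$ and $2I$.

*Step 2:* Train the neurons one at a time, in order, with all other rates zero. For neuron $i$, let $\nu$ be the largest eigenvalue of $R_i=C^{1/2}P_iC^{1/2}$. Put $R=R_i/\nu$ and $y=C^{1/2}w_i/\sqrt\nu$. Then (2) becomes

$$y'=(1-\theta)y+\theta\,\frac{Rg}{y^\top g}. \tag{14}$$

Use orthonormal coordinates in which $R=\operatorname{diag}(1,\nu_2,\dots,\nu_n)$, in decreasing order. Since (14) is unaffected by scaling $g$, normalize $g_1=1$.

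*Step 3:* Train by *moves*. A move specifies a box or ball for $(g_2,\dots,g_n)$, waits at rate zero until a pattern falls in it, and then applies a chosen gain. Our sets have sizes bounded below and lie in a bounded region, independently of $\kappa$. So $N$ moves take $O(N)$ patterns with probability at least $0.9$. If a required condition fails, or training is complete, all rates are set to zero.

The moves are supplied by the next two propositions. The first controls the direction, and the second makes the length exact.

**Proposition 5:** Suppose $-M\le\nu_j\le1$, where $M\ge0$. Let $0<\zeta\le h\le0.1$ and $hM\le1$. If initially $|y_1|\ge\zeta$ and $\|y\|\le1/\zeta$, then $O(h^{-1}\log(1/\zeta))$ moves with gains in $[0,h]$ give

$$|y_j|\le2\zeta\quad(j\ge2),\qquad -hM-\zeta\le y_1^2-1\le h/2.$$

*Proof:* See the Appendix. □

**Proposition 6:** Let $1/2<c\le1$, and let $\omega>0$ be sufficiently small in terms of $c$. Suppose $P_i$ is an orthogonal projector of rank at least two, and $y=R\xi$ with $\|\xi/\xi_1-e_1\|\le\omega$. If $c<1$, suppose also that $|\xi^\top R\xi-1|\le\omega$. Then two moves with gains in $[0,c]$ make $w_i$ a unit vector in the range of $P_i$. Moreover, the $j$th eigenvalue of $R_{i+1}$ is between $1$ and $1+25\omega^2$ times the $(j+1)$th eigenvalue of $R_i$.

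*Proof:* See the Appendix. □

Set $\zeta=\kappa^{-A}$, with the constant $A$ chosen last. Call an error *negligible* if it is $O(\kappa^{b}\zeta)$ for some $b$ depending only on $n$.

We use the Weyl and Davis–Kahan bounds [4]. A symmetric perturbation of norm $\Delta$ moves each eigenvalue by at most $\Delta$. It moves a unit eigenvector, up to sign, by $O(\Delta/\mathrm{gap})$, where the gap is the distance from its eigenvalue to the others. Gaps of size $\Omega(1/\kappa)$ therefore preserve negligible errors.

The initial conditions of Proposition 5 hold with probability $1-o(1)$ in each application below. This is because $R_i$ is independent of $w_i(0)$, $1/(2\kappa)\le\nu\le1$, and $\|C^{1/2}u\|\ge\kappa^{-1/2}$ for unit $u$.

*Case $c\le1/2$.* Put $h^2=\epsilon_1/(n\kappa)$, so that $h\le c$ for large $\kappa$. We show inductively that, up to negligible errors,

$$w_j=\pm\sqrt{1+D_j}\,v_j,\qquad-2h^2/\lambda_j\le D_j\le h. \tag{15}$$

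If (15) holds for $j<i$, then $R_i$ differs negligibly from the matrix with eigenvectors $v_1,\dots,v_n$ and eigenvalues

$$-D_1\lambda_1,\ \dots,\ -D_{i-1}\lambda_{i-1},\ \lambda_i,\ \dots,\ \lambda_n.$$

The first $i-1$ of these lie in $[-h,2h^2]$, and $2h^2\le\lambda_n/2$. So $\lambda_i$ is the largest, with gap $\Omega(1/\kappa)$. Proposition 5 applies with $M=3h/(2\lambda_i)$ and gives (15) for $j=i$.

By (15), $D_j^2\lambda_j\le h^2$. Including negligible errors, we obtain

$$E_i-\sum_{j>i}\lambda_j\le nh^2\le\epsilon_1\lambda_n.$$

The number of moves is $O(\sqrt\kappa\log\kappa)$.

*Case $c\ge1$.* For each neuron, make one move with $\|g-e_1\|\le\omega$ and gain one. Almost surely, this gives $y=R\xi$ with $\xi$ parallel to $g$. Then apply Proposition 6 with cap one. By induction, each $P_{i+1}$ is an orthogonal projector, and

$$\lambda_{i+j}\le\lambda_j(R_{i+1})\le(1+25\omega^2)^i\lambda_{i+j},\qquad 1\le j\le n-i, \tag{16}$$

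where $\lambda_j(\cdot)$ denotes the $j$th largest eigenvalue. Since $E_i=\operatorname{tr}R_{i+1}$, a small constant $\omega$ gives the required accuracy in $3m$ moves.

*Case $1/2<c<1$.* We maintain that the trained weights differ negligibly from orthonormal *reference* weights satisfying (16). For small $\omega$, the reference matrix $R_i$ has top gap $\Omega(1/\kappa)$.

Apply Proposition 5 to the actual neuron, with $h=\omega/2$ and $M=1$. This takes $O(\log\kappa)$ moves. The resulting weight differs negligibly from one that satisfies the hypotheses of Proposition 6 in the reference system, with $\xi=y_1e_1$.

Now use the patterns and gains that Proposition 6 prescribes for the reference system. The denominator in (14) has magnitude at least $1/2$ in both moves, so the difference stays negligible. This continues the induction, and (16) again gives the required accuracy.

In each case, the total failure probability is at most $0.2+o(1)$. This completes the proof of Proposition 1. □

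## V. Conclusion

We have determined, up to one logarithmic factor, how far learning rates can reduce the effect of eigenvalue spread on the reconstruction error of the GHA, for Gaussian inputs and a fixed network of at least four neurons. The cost is of square-root order for caps up to $1/2$, logarithmic for caps between $1/2$ and $1$, and constant from $1$ onward. The ALA needs at least square-root time to sustain accuracy when its schedule decreases no faster than $1/t$. We have not removed the logarithm in the first case of Proposition 1, and we do not claim that the exponent $1/13$ obtained for the weights alone is sharp.

## Appendix

*Proof of Proposition 5:* The map (14) is odd in $y$, so assume $y_1>0$. Put $\alpha=1/(100n)$. Every move requires $\alpha\le|g_j|\le2\alpha$ for $j\ge2$, with signs specified below. Write $d=\sum_{j\ge2}y_jg_j$ and $V=y_1+d$. Then $|d|\le\max_{j\ge2}|y_j|/50$, and

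$$y_1'=(1-\theta)y_1+\theta/V,\qquad y_j'=(1-\theta)y_j+\theta\nu_jg_j/V.$$

*First phase.* Require $y_jg_j\ge0$, and use $\theta=h\min(1,V^2)$. Then $V\ge y_1>0$ and $\theta/V\le h$. Also $y_1'\le\max(y_1,1+h)$, so $y_1\le1/\zeta$ throughout.

Let $p$ be the product of the factors $1-\theta$ so far. The ratio $y_1/p$ never decreases, and it grows by a factor of at least $1+h$ when $V\le1$. When $V>1$, $p$ is multiplied by $1-h$. Hence $p\le\zeta^2$ after $O(h^{-1}\log(1/\zeta))$ moves. At the first such time, $y_1\ge\zeta p\ge0.9\zeta^3$.

If $\nu_j\ge0$, then

$$|y_j'|-2\alpha y_1'\le(1-\theta)(|y_j|-2\alpha y_1).$$

If $\nu_j<0$, the two terms of $y_j'$ have opposite signs, so

$$|y_j'|\le\max\{(1-\theta)|y_j|,\ 2\alpha hM\}.$$

Once $p\le\zeta^2$, we therefore have $|y_j|\le\zeta+2\alpha(1+y_1)$ and $0\le d\le0.01(1+y_1)$.

It follows that $y_1'\ge(1+0.17h)y_1$ if $y_1<0.9$, and $y_1'\le(1-0.17h)y_1$ if $y_1>1.1$. A move cannot jump over $[0.9,1.1]$, because $(1-h)y_1\le y_1'\le y_1+h$. After another $O(h^{-1}\log(1/\zeta))$ moves, we reach

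$$|y_1-1|\le0.1,\qquad|y_j|\le1\quad(j\ge2). \tag{A1}$$

*Second phase.* Require $\nu_jy_jg_j\le0$, and use gains $\theta\le h$. Under (A1), $V\in[0.88,1.12]$, and

$$y_1'-1=(1-\theta-\theta/V)(y_1-1)-(\theta/V)d, \tag{A2}$$

$$|y_j'|\le\max\{(1-\theta)|y_j|-s_j,\ s_j\}, \tag{A3}$$

where $s_j=\theta|\nu_jg_j|/V$ lies between $0.8\alpha\theta|\nu_j|$ and $2.3\alpha\theta|\nu_j|$. In particular, (A1) persists.

Take $\theta=h$. By (A3), after $O(h^{-1}\log(1/\zeta))$ moves,

$$|y_j|\le\zeta+4\alpha\theta|\nu_j|,\qquad j\ge2. \tag{A4}$$

Again by (A3), if (A4) holds before a move with gain $\theta$, it holds afterward with $0.8\theta$ in place of $\theta$. So (A4) persists whether the next gain is kept or multiplied by $0.8$.

By (A4) and the choice of signs, $-d$ lies in

$$\mathcal I=\bigl[-(hM+\zeta)/50,\ (h+\zeta)/50\bigr].$$

Equation (A2) is a convex combination of $y_1-1$, $0$ and $-d$. Each move thus multiplies the distance from $y_1-1$ to $\mathcal I$ by at most $1-\theta$. Keep $\theta=h$ for $O(h^{-1}\log(1/\zeta))$ further moves, until this distance is at most $\zeta/50$.

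Finally, use the gains $0.8h,0.8^2h,\dots$. After $O(\log(1/\zeta))$ moves, (A4) gives $|y_j|\le2\zeta$. The distance to $\mathcal I$ has not increased, and multiplication by $y_1+1\le2.1$ gives the bounds on $y_1^2-1$. □

*Proof of Proposition 6:* The form $y=R\xi$ is preserved by (14), with

$$\xi'=(1-\theta)\xi+\theta g/(\xi^\top Rg).$$

We have $w_i=P_iC^{1/2}\xi/\sqrt\nu$ and $\|w_i\|^2=\xi^\top R\xi$. In particular, $V_i=w_i^\top x_i$. So (8) and (9) apply to $D=\xi^\top R\xi-1$, with $\phi$ the angle between $R^{1/2}\xi$ and $R^{1/2}g$.

Put $\bar\xi=\xi/\xi_1$. While $\bar\xi$ and $g$ are within $5\omega$ of $e_1$, we have $\xi^\top Rg=\xi_1(1+O(\omega^2))$. Hence the new $\bar\xi$ is a convex combination of $\bar\xi$ and $g$. Moreover, $R^{1/2}\bar\xi$ and $R^{1/2}g$ both have first coordinate one and lie within $5\omega$ of $e_1$, so

$$\tfrac12\|R^{1/2}(g-\bar\xi)\|\le|\tan\phi|\le2\|R^{1/2}(g-\bar\xi)\|.$$

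In the first move, require $\|g-\bar\xi-2\omega e_2\|\le\omega$ and use $\theta=1/2$. Then $\nu_2\omega^2/4\le\tan^2\phi\le36\omega^2$. By (8) and (9), the new $D$ is at least $\nu_2\omega^2/32>0$. If $c<1$, it is also at most $10\omega^2$.

In the second move, require $\|g-\bar\xi\|\le\omega^2$. Then $\tan^2\phi\le4\nu_2\omega^4\le128\omega^2D$. At gain $\theta=c$, (8) would give

$$D'=\frac{\tan^2\phi-D}{1+D}<0\quad(c=1),\qquad D'\le(1-2c+138\omega^2)D<0\quad(c<1).$$

Since $D'=D>0$ at $\theta=0$, some gain in $(0,c)$ gives $D'=0$. Use that gain. Now $\|w_i\|=1$ and $\|\bar\xi-e_1\|\le5\omega$.

The new matrix $R_{i+1}/\nu=R-R\xi\xi^\top R$ is a Wedderburn rank reduction of $R$ (see [14]). With $J=I-\bar\xi e_1^\top$, every vector $z$ satisfies

$$z^\top R_{i+1}z/\nu=\min_s\,(z-s\xi)^\top R(z-s\xi)\le(Jz)^\top R(Jz).$$

The first coordinate of $Jz$ is zero, and $\|J\|^2\le1+25\omega^2$. The min–max principle gives the upper bound on the eigenvalues. The lower bound is rank-one interlacing. □

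## References

[1] T. D. Sanger, "Optimal unsupervised learning in a single-layer linear feedforward neural network," *Neural Networks*, vol. 2, pp. 459–473, 1989.

[2] E. Oja, "A simplified neuron model as a principal component analyzer," *J. Math. Biol.*, vol. 15, pp. 267–273, 1982.

[3] L.-H. Chen and S. Chang, "An adaptive learning algorithm for principal component analysis," *IEEE Trans. Neural Networks*, vol. 6, no. 5, 1995.

[4] R. Vershynin, *High-Dimensional Probability*. Cambridge, U.K.: Cambridge Univ. Press, 2018, ch. 4.

[5] Z. Yi, M. Ye, J. C. Lv, and K. K. Tan, "Convergence analysis of a deterministic discrete time system of Oja's PCA learning algorithm," *IEEE Trans. Neural Networks*, vol. 16, no. 6, 2005.

[6] J. C. Lv, Z. Yi, and K. K. Tan, "Global convergence of GHA learning algorithm with nonzero-approaching adaptive learning rates," *IEEE Trans. Neural Networks*, vol. 18, no. 6, 2007.

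[7] J.-P. Delmas and F. Alberge, "Asymptotic performance analysis of subspace adaptive algorithms introduced in the neural network literature," *IEEE Trans. Signal Processing*, vol. 46, no. 1, pp. 170–182, 1998.

[8] C.-N. Chou and M. B. Wang, "ODE-inspired analysis for the biological version of Oja's rule in solving streaming PCA," in *Proc. COLT*, 2020.

[9] F. Liao, J. L. Kim, C. Barnum, and A. Kyrillidis, "On the error-propagation of inexact Hotelling's deflation for principal component analysis," in *Proc. ICML*, 2024.

[10] V. Q. Vu and J. Lei, "Minimax sparse principal subspace estimation in high dimensions," *Ann. Statist.*, vol. 41, no. 6, 2013.

[11] C. Tang, "Exponentially convergent stochastic $k$-PCA without variance reduction," in *Proc. NeurIPS*, 2019.

[12] H. Xu and H. Li, "Inference and uncertainty quantification for streaming $r$-PCA," arXiv:2608.18374, 2026.

[13] P. H. Nguyen, L. M. Nguyen, and M. van Dijk, "Tight dimension independent lower bound on the expected convergence rate for diminishing step sizes in SGD," in *Proc. NeurIPS*, 2019.

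[14] M. T. Chu, R. E. Funderlic, and G. H. Golub, "A rank-one reduction formula and its applications to matrix factorizations," *SIAM Rev.*, vol. 37, no. 4, 1995.
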